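\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1.2in]{geometry}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\epsilon}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calF}{\mathcal F}

\begin{document}
\title{Convergence of Adaptive Independent Metropolis-Hastings\\ by a One-Step Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive independent Metropolis-Hastings sampler builds its proposal from its own past, so the convergence theory for Markov chains does not apply to it directly. Giordani and Kohn give conditions under which the iterates converge in total variation and obey a strong law of large numbers. This article gives a short proof of both results. We let the test function drift slowly along with the proposal, and show that one step of the sampler shrinks the set of all such test functions by a fixed factor. Each theorem then reduces to a one-step inequality. The proof uses no coupling, regeneration, Poisson equation or multi-step transition kernel, and it needs no rate for the adaptation.
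\end{abstract}

\section{Introduction}

Adaptive Markov chain Monte Carlo methods improve their proposal distribution while they run. Each transition kernel preserves the target, but the choice of kernel is correlated with the state to which it is applied, and this can bias the output. \citet{gk08} study an independence sampler whose proposal mixes a fixed heavy tailed density with a density fitted to earlier draws. Under a dominance condition and a diminishing adaptation condition, their Theorem~1 gives convergence in total variation and their Theorem~2 gives a strong law for square integrable functions. Following \citet{nott05}, they prove the first result by conditioning on the last regeneration time and expanding a product of residual kernels. For the second they refer to the argument in that paper.

The simplest earlier proofs that we know for results of this kind are of two types. The \emph{coupling} proof of \citet{rr07} compares the sampler with a copy whose adaptation has been frozen. It gives convergence in total variation and a weak law for bounded functions. The \emph{Poisson equation} proof of \citet{am06} gives strong laws. It is extended by \citet{fmp11}, and \citet{lv24} give an elementary account of it for bounded functions. \citet{hhh09} and \citet{tpk13} dispense with diminishing adaptation, but they restrict the draws from which the proposal may learn, so their results do not cover the present sampler.

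Both types of proof study many steps of a frozen kernel and then bound the error caused by freezing it. Our proof never freezes the kernel. It rests on one observation: \emph{if a test function $f_n$ changes slowly with $n$, then so does $T_nf_n$}, where $T_n$ is the current kernel. With the right meaning of `slowly', applying $T_n$ reduces the bounds on both the size and the speed of a centered test function by a fixed factor $\rho<1$. Yet it has no effect on long run expectations or averages. The worst long run error over all such test functions is therefore at most $\rho$ times itself, and must be zero.

Section~\ref{s:theory} states the results, and section~\ref{s:discussion} compares the argument with earlier ones and credits the ideas it borrows. Appendix~1 contains the complete proofs. Appendix~2 gives two refinements that the theorems do not need.

\section{Theory for the adaptive sampler}\label{s:theory}

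All densities are taken with respect to a $\sigma$-finite measure $\mu$ on a space $\calZ$, and all functions are measurable. For a density $p$ we write $p(f)=\int fp\,d\mu$ and $p(A)=p(1_A)$. We put $\|f\|=\sup_z|f(z)|$.

The target density is $\pi$. The sampler starts with independent draws $Z_0$ and $Z_1$ from a density $q_I$. At iteration $n\ge1$ its proposal density is
\begin{equation}\label{e:proposal}
q_n(z)=\omega g_0(z)+(1-\omega)\bar g_n(z).
\end{equation}
Here $0<\omega<1$, the density $g_0>0$ is fixed, and the density $\bar g_n(z)$ is a jointly measurable function of $z$ and $Z_0,\dots,Z_{n-1}$. Given $Z_n=z$, a candidate $y$ is drawn from $q_n$ and becomes $Z_{n+1}$ with probability
\[
\min\Bigl(1,\frac{\pi(y)q_n(z)}{\pi(z)q_n(y)}\Bigr).
\]
Otherwise $Z_{n+1}=z$. As usual, a ratio with $\pi(z)=0$ in its denominator is read as $+\infty$.

We make two assumptions. The \emph{dominance} condition is that, for some constant $K$ and all $n$,
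\begin{equation}\label{e:domin}
\pi\le Kg_0,\qquad \bar g_n\le Kg_0,\qquad q_I\le Kg_0 .
\end{equation}
The \emph{diminishing adaptation} condition is that the random variables
\begin{equation}\label{e:dimin}
a_n=\bigl\|(\bar g_{n+1}-\bar g_n)/g_0\bigr\|\quad\text{satisfy}\quad a_n\to0\ \text{almost surely}.
\end{equation}
These are the conditions of \citet{gk08}, except that they also require $a_n=O(n^{-r})$ almost surely for some $r>0$. Condition \eqref{e:domin} forces $K\ge1$ and $a_n\le K$. Define
\begin{equation}\label{e:constants}
\eps=\frac{\omega}{K},\qquad \rho=1-\frac{\eps}{2},\qquad L=\frac{4}{\eps\omega}.
\end{equation}
Appendix~1 derives the next two theorems from \eqref{e:domin} and \eqref{e:dimin}.

\begin{theorem}\label{t:tv}
As $n\to\infty$,
\[
\sup_A\bigl|\Pr(Z_n\in A)-\pi(A)\bigr|\ \le\ \rho^{n-1}+L\sum_{j=1}^{n-1}\rho^{n-1-j}E(a_j)\ \longrightarrow\ 0 ,
\]
where the supremum is over all measurable $A\subset\calZ$.
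\end{theorem}

\begin{theorem}\label{t:slln}
If $g_0(h^2)<\infty$, then $n^{-1}\sum_{j=1}^nh(Z_j)\to\pi(h)$ almost surely as $n\to\infty$.
\end{theorem}

If $E(a_n)=O(n^{-r})$, splitting the sum at $j=n/2$ shows that the bound in Theorem~\ref{t:tv} is also $O(n^{-r})$.

\section{Discussion}\label{s:discussion}

Each of the earlier proofs needs to know that the kernels mix and that consecutive kernels are close. These facts are parts (a) and (b) of Lemma~\ref{l:kernel}. Part (a) is Doeblin's contraction, applied through the standard minorization for independence samplers \citep{mt96}. Bounds like part (b) appear in section~7 of \citet{am06} and in Lemma~1 of \citet{gk08}. The latter treats four cases. We need no cases, because the density of accepted moves is monotone and homogeneous in the proposal.

The main saving comes after this point. The coupling proof chooses a block length, bounds the total adaptation over a block, and constructs a second process that agrees with the sampler on that block with high probability. The strong law then requires a separate argument. In \citet{lv24} that argument solves the Poisson equation by an infinite series of kernel powers (their Theorem~3), proves that the solution is Lipschitz in the kernel by telescoping each power (their Lemma~8), and controls a three-term decomposition of the ergodic sum. In our proof the single displayed inequality of Lemma~\ref{l:slow} replaces both constructions, and it yields the rate in Theorem~\ref{t:tv} at no extra cost.

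To reach unbounded functions, \citet{am06} and \citet{fmp11} use weighted norms and a theorem that converts drift and minorization into geometric ergodicity. Here truncation is enough, because under \eqref{e:domin} every nonnegative function satisfies a drift inequality, which is Lemma~\ref{l:kernel}(c). The only theorem we quote is the strong law for square integrable martingale differences, which the Poisson equation proof also uses.

Several ingredients are borrowed. Test functions that vary regularly with the adapted parameter occur in \citet[Proposition~3]{am06} and \citet[Theorem~2.7]{fmp11}, where they are inputs to the Poisson equation. The inequality in Lemma~\ref{l:slow} is of the two-norm type that goes back to \citet{df37}. Tuning a constant in a norm so that a single step contracts is the device used by \citet{hm11} for Markov chains. Comparing the averages of $f$ and $Tf$ through a martingale is the method of \citet{breiman60}. What we believe to be new is the use of one contracting class of history dependent test functions to obtain both limit theorems for an adaptive sampler.

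The general theories cited above cover kernels that do not contract in one step, and the Poisson equation also gives central limit theorems. Our claim of simplicity concerns Theorems~\ref{t:tv} and~\ref{t:slln}.

\section{Conclusion}

Doeblin's one-step argument survives adaptation if the test functions are allowed to adapt as well. This gives both convergence theorems of \citet{gk08} from one short lemma, on a general state space and under a weaker diminishing adaptation condition.

\section*{Appendix~1: Proofs}

By \eqref{e:proposal}--\eqref{e:constants},
\begin{equation}\label{e:q}
\eps\pi\le\omega g_0\le q_n\le Kg_0\qquad\text{and}\qquad |q_{n+1}-q_n|\le a_ng_0\le(a_n/\omega)\,q_n .
\end{equation}
The density of an accepted move from $z$ to $y$ is
\begin{equation}\label{e:k}
k_n(z,y)=\min\Bigl(q_n(y),\ \frac{\pi(y)}{\pi(z)}\,q_n(z)\Bigr),
\end{equation}
so the transition kernel $T_n$ acts on functions by
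\begin{equation}\label{e:T}
T_nf(z)=f(z)+\int k_n(z,y)\{f(y)-f(z)\}\,\mu(dy).
\end{equation}
Let $\calF_n=\sigma(Z_0,\dots,Z_n)$. The conditional law of $Z_{n+1}$ given $\calF_n$ is $T_n(Z_n,\cdot)$. Hence, if $f_n(z)$ is a bounded or nonnegative function of $z$ and $Z_0,\dots,Z_n$, then
\begin{equation}\label{e:cond}
E\{f_n(Z_{n+1})\mid\calF_n\}=T_nf_n(Z_n).
\end{equation}

The theorems follow from two lemmas. The first holds for each realization of the sampler, so it may be applied to random functions.

\begin{lemma}\label{l:kernel}
Let $f$ be bounded with $\pi(f)=0$, and let $u\ge0$. Then\\
(a) $\pi(T_nf)=0$ and $\|T_nf\|\le(1-\eps)\|f\|$;\\
(b) $\|T_{n+1}f-T_nf\|\le(2a_n/\omega)\|f\|$;\\
(c) $T_nu\le(1-\eps)u+Kg_0(u)$.
\end{lemma}

\begin{proof}
By \eqref{e:q} and \eqref{e:k}, $\eps\pi(y)\le k_n(z,y)\le Kg_0(y)$.

(a) The product $\pi(z)k_n(z,y)$ is symmetric in $z$ and $y$, so \eqref{e:T} gives $\pi(T_nf)=\pi(f)=0$. Also, $T_nf(z)$ is the integral of $f$ against $T_n(z,\cdot)-\eps\pi$, which is a nonnegative measure of mass $1-\eps$.

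(b) Put $\delta=a_n/\omega$, so that $(1-\delta)q_n\le q_{n+1}\le(1+\delta)q_n$. The right side of \eqref{e:k} is nondecreasing and positively homogeneous in $q_n$. Therefore $(1-\delta)k_n\le k_{n+1}\le(1+\delta)k_n$, the lower bound being trivial if $\delta\ge1$. Now use \eqref{e:T} and $\int k_n(z,y)\mu(dy)\le1$.

(c) Accepted moves contribute at most $Kg_0(u)$ to $T_nu(z)$, and the probability of rejection is at most $1-\eps$.
\end{proof}

Call a sequence $f=(f_n)_{n\ge1}$ \emph{slow} if $f_n(z)$ is a jointly measurable function of $z$ and $Z_0,\dots,Z_n$ and, almost surely for all $n$,
\[
\pi(f_n)=0,\qquad \|f_n\|\le1,\qquad \|f_{n+1}-f_n\|\le La_n .
\]
A fixed function with $\pi$-mean zero and norm at most one, viewed as a constant sequence, is slow.

\begin{lemma}\label{l:slow}
If $f$ is slow, then so is the sequence $f'$ defined by $f'_n=T_nf_n/\rho$.
\end{lemma}

\begin{proof}
Measurability follows from \eqref{e:T} and Fubini's theorem. Lemma~\ref{l:kernel}(a) gives $\pi(f'_n)=0$ and $\|f'_n\|\le1$. By Lemma~\ref{l:kernel}(a) and (b) and the choice of $L$,
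\begin{align*}
\|T_{n+1}f_{n+1}-T_nf_n\|&\le\|T_{n+1}(f_{n+1}-f_n)\|+\|T_{n+1}f_n-T_nf_n\|\\
&\le(1-\eps)La_n+2a_n/\omega=\rho La_n .
\end{align*}
Division by $\rho$ gives the remaining condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tv}]
Let $D_n$ be the supremum of $|Ef_n(Z_n)|$ over all slow $f$, so that $D_n\le1$. If $f$ is slow, then by \eqref{e:cond},
\[
|Ef_{n+1}(Z_{n+1})|\le|Ef_n(Z_{n+1})|+LE(a_n)=\rho\,|Ef'_n(Z_n)|+LE(a_n).
\]
Lemma~\ref{l:slow} therefore gives
\begin{equation}\label{e:rec}
D_{n+1}\le\rho D_n+LE(a_n).
\end{equation}
The constant sequence $1_A-\pi(A)$ is slow, so $|\Pr(Z_n\in A)-\pi(A)|\le D_n$ for every $A$. Iterating \eqref{e:rec} gives the stated bound. It tends to zero because $\rho<1$ and, by bounded convergence, $E(a_n)\to0$.
\end{proof}

For Theorem~\ref{t:slln} we use the martingale strong law \citep[Theorem~2.18]{hh80}. If $\xi_j$ is $\calF_{j+1}$-measurable, $E(\xi_j\mid\calF_j)=0$ and $\sum_jj^{-2}E(\xi_j^2)<\infty$, then
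\begin{equation}\label{e:mart}
\frac1n\sum_{j=1}^n\xi_j\to0\quad\text{almost surely}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:slln}]
For slow $f$ let $S(f)=\limsup_n|n^{-1}\sum_{j=1}^nf_j(Z_j)|$, so that $S(f)\le1$. Write
\[
f_{j+1}(Z_{j+1})-\rho f'_j(Z_j)=(f_{j+1}-f_j)(Z_{j+1})+\{f_j(Z_{j+1})-T_jf_j(Z_j)\}.
\]
The first term on the right is bounded in absolute value by $La_j$, and the second is a bounded martingale difference by \eqref{e:cond}. By \eqref{e:dimin} and \eqref{e:mart} the averages of both tend to zero, so $S(f)=\rho S(f')$ almost surely. By Lemma~\ref{l:slow}, the supremum $s$ of $ES(f)$ over all slow $f$ satisfies $s\le\rho s$, and so $s=0$. Taking $f$ to be a small positive multiple of $h-\pi(h)$ proves the theorem for bounded $h$.

For general $h$ we truncate. Since $q_I\le Kg_0$, Lemma~\ref{l:kernel}(c) and induction on $n$ give
\begin{equation}\label{e:moment}
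Ev(Z_n)\le(K/\eps)\,g_0(v)\qquad\text{for every fixed function }v\ge0 .
\end{equation}
Fix a positive integer $m$ and let $u=|h|1_{\{|h|>m\}}$. By \eqref{e:moment} with $v=u^2$, the martingale differences $\xi_j=u(Z_{j+1})-T_ju(Z_j)$ have bounded second moments. By Lemma~\ref{l:kernel}(c),
\begin{equation}\label{e:drift}
u(Z_{j+1})\le(1-\eps)u(Z_j)+Kg_0(u)+\xi_j .
\end{equation}
Summing gives $\eps\sum_{j=1}^nu(Z_j)\le u(Z_1)+nKg_0(u)+\sum_{j=1}^n\xi_j$. Now apply \eqref{e:mart}, and apply the bounded case to $h1_{\{|h|\le m\}}$. Almost surely,
\[
\limsup_n\Bigl|\frac1n\sum_{j=1}^nh(Z_j)-\pi(h)\Bigr|
\le\limsup_n\frac1n\sum_{j=1}^nu(Z_j)+\pi(u)\le\Bigl(\frac K\eps+K\Bigr)g_0(u).
\]
The right side tends to zero as $m\to\infty$.
\end{proof}

\section*{Appendix~2: Two refinements}

\noindent\textbf{Integrable functions.}
Theorem~\ref{t:slln} remains true if we assume only $g_0(|h|)<\infty$. Square integrability was used only to apply \eqref{e:mart} in \eqref{e:drift}, and Kolmogorov's truncation removes the need for it. Put $u_j=\min(u,j)$ and $\xi_j=u_j(Z_{j+1})-T_ju_j(Z_j)$. Since $\sum_jj^{-2}u_j^2\le\int_0^\infty\min(u^2/t^2,1)\,dt=2u$, inequality \eqref{e:moment} gives
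\[
\sum_jj^{-2}E\{u_j(Z_{j+1})^2\}\le(2K/\eps)\,g_0(u)<\infty .
\]
Thus \eqref{e:mart} holds for these $\xi_j$. The same bound shows that $u_j(Z_{j+1})/j\to0$ almost surely, so that $u_j(Z_{j+1})=u(Z_{j+1})$ for all large $j$. As $T_ju_j\le T_ju$, inequality \eqref{e:drift} holds for all large $j$, and the proof ends as before.

\medskip
\noindent\textbf{A bound relative to $g_0$.}
\citet{gk08} end their proof with an error bound proportional to $g_0$. A change of norm recovers it. Suppose that $a_n\le Cn^{-r}$ with $C$ nonrandom. We show that
\begin{equation}\label{e:density}
|\Pr(Z_n\in A)-\pi(A)|\le C'n^{-r}g_0(A),
\end{equation}
where $C'$ does not depend on $n$ or $A$. By \eqref{e:domin} and \eqref{e:moment} we may assume that $g_0(A)>0$. Put $c=2Kg_0(A)/\eps$ and $V=1_A+c$. Lemma~\ref{l:kernel}(c) with $u=1_A$ gives
\[
T_nV-\eps\pi(V)\le(1-\eps/2)V\qquad\text{and}\qquad T_nV\le2V .
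\]
Replace $\|f\|$ by $\|f/V\|$ throughout. The proofs of Lemma~\ref{l:kernel}(a) and (b) then give the factors $1-\eps/2$ and $3a_n/\omega$, so Lemma~\ref{l:slow} holds with $\rho=1-\eps/4$ and $L=12/(\eps\omega)$. The constant sequence $1_A-\pi(A)$ is still slow because $\pi(A)\le c$. By \eqref{e:moment}, $EV(Z_n)\le2c$. The proof of Theorem~\ref{t:tv} now gives $D_1\le2c$ and $D_{n+1}\le\rho D_n+2cLCn^{-r}$, from which \eqref{e:density} follows.

\end{document}
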